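# Humanly Certifying Superhuman Models under Any Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Claims of superhuman performance usually rest on human labels, because the correct output is never observed. We study how much such labels can certify, for an arbitrary bounded loss on an arbitrarily large output space. We assume that, on average, the unobserved oracle agrees with the annotators at least as well as the model does. We define a simple *panel certificate* and prove that it is universal. Suppose that any valid procedure certifies a margin over the average human from $N$ items with $K$ annotators each, and still does so when an $\varepsilon$ fraction of the items is changed. Then the panel certificate recovers that margin up to $\varepsilon$, using
$$O\big(K^2\min\{K,\log N\}/\varepsilon\big)$$
annotators per item and a number of items polynomial in $1/\varepsilon$. This holds for each task separately, with no dependence on the output space, and the dependence on $K$ and $N$ is tight. Unlimited items are therefore worth at most cubing the number of annotators. For losses of negative type, including accuracy, IoU, F1 and Kendall's tau, two annotators already give a certificate. The model is superhuman if it disagrees with humans less than two thirds as much as they disagree with each other, and the constant is optimal.

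## 1 Introduction

Machines are now said to outperform people at transcribing speech, outlining tumours and ranking documents. In a board game, such a claim is settled by playing. In these tasks the correct output, or *oracle*, is hidden, and the evidence comes from the people whom the model is supposed to have beaten.

Xu, Walder and Xu (2021) showed that this evidence can suffice for classification. They bound human accuracy from above, bound model accuracy from below, and certify the model when the bounds separate. This is a sufficient condition for one loss. When it fails, we do not learn whether we need a better test, more items or more annotators. The underlying question remains: *what is the most that any method can certify from $N$ items with $K$ human labels each?*

We answer this question, up to a tight change in the number of annotators, for every bounded loss. Our theory has three parts.

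*i) A certificate for every loss.* It scores the model against the least favourable oracle that the annotators allow. It is valid for every $K$ and converges to the sharp bound (Theorems 1, 2 and 5).

*ii) A converse for every method.* No procedure with $K$ annotators on $N$ items can robustly certify more than this certificate does with order $K^2\min\{K,\log N\}$ annotators. This is our main result (Theorem 6). The rate is attained by some losses (Theorem 7), while for others extra items cannot save even one annotator (Proposition 9).

*iii) A two-annotator rule.* For many standard losses, a disagreement ratio below $2/3$ certifies the model, and no larger constant does (Theorem 8).

## 2 Related Work

Xu et al. (2021) assume that annotators are positively correlated and that the model is informative where the reference labels are wrong. Our assumption is different, and neither implies the other. Our sampling model is that of Resnick et al. (2021), who emphasize that scores against a finite panel need not match scores against an objective truth. Tedeschi et al. (2023) examine superhuman claims in language benchmarks. Calderon et al. (2025) test whether a model can replace an annotator.

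For binary labels, the value of pooling items is well understood. Tian et al. (2017), Vinayak et al. (2019) and Lin et al. (2026) show that pooling resolves the crowd's probabilities as if there were $K\min\{K,\log N\}$ annotators per item. We find that over general output spaces the worst-case rate is larger by a factor of $K$, and never by more.

Our converse compares a crowd with a finite sample of its members. For one item, this is the birthday bound behind the finite de Finetti theorem (Diaconis and Freedman 1980), which gives $K^2$. The cubic endpoint comes from Zhandry's (2012) small-range distributions in quantum query complexity; see also Aaronson and Shi (2004) and Chailloux (2019). We borrow from that work the idea of interpolating in the reciprocal of the sample size. Our matching construction is a classical statistic modelled on the collision algorithm of Brassard, Høyer and Tapp (1998). A similar passage from square to cube occurs for bounded-depth quantum algorithms (Hamoudi, Liu and Sinha 2024). To our knowledge, the tight dependence on the number of items and the resulting optimality theorem for certification are new.

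The monotonicity in Theorem 2 is standard in stochastic programming (Mak, Morton and Wood 1999). Theorem 8 uses negative type (Schoenberg 1938) and the ambiguity decomposition (Krogh and Vedelsby 1995).

## 3 Evaluation Theory

### 3.1 Problem Statement

Outputs lie in a finite set $\mathcal Y$, whose size appears in none of our bounds. The loss $d(y,y')\in[0,1]$ is the cost of answering $y$ when the reference is $y'$. We require only $d(y,y)=0$ and the normalization $\max d=1$.

An *item* is a triple $(\ell_{\mathcal M},\mu,\ell_\star)$. Here $\ell_{\mathcal M}$ is the model's answer, $\ell_\star$ is the oracle, and the *crowd* $\mu$ is the distribution of human answers. A *world* $W$ is a distribution over items.

We draw $N$ independent items. On each we observe $\ell_{\mathcal M}$ and labels $\ell_1,\dots,\ell_K$ drawn independently from $\mu$. This independence results from recruiting annotators at random for each item. Members of the crowd may differ in skill and may share mistakes.

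Write
$$F_\mu(y)=\sum_h\mu(h)\,d(h,y),$$
$$D_{h\star}=\mathbb E\,d(\ell_1,\ell_\star),\qquad D_{hm}=\mathbb E\,d(\ell_1,\ell_{\mathcal M}),\qquad D_{hh}=\mathbb E\,d(\ell_1,\ell_2).$$
The model's *margin* over the average human is
$$\Delta=D_{h\star}-\mathbb E\,d(\ell_{\mathcal M},\ell_\star),$$
and the model is superhuman if $\Delta>0$.

Some assumption is needed, since an oracle that always contradicts the model is consistent with any data. We call a world *admissible* if
$$D_{h\star}\le D_{hm}.\tag{1}$$
This holds whenever the oracle is the crowd's consensus, meaning a minimizer of $F_\mu$. It also allows the consensus to be wrong on some items. Mixtures of admissible worlds are admissible, and so is every world with $\ell_\star=\ell_{\mathcal M}$.

**Definition 1.** Fix $\delta\in(0,1/3)$. A possibly randomized function $\mathcal A$ of the observations is a *certificate* if $\mathbb P(\mathcal A>\Delta)\le\delta$ in every admissible world. It *certifies $\tau$ at $W$, $\varepsilon$-robustly*, if $\mathbb P(\mathcal A\ge\tau)>2\delta$ in every world $(1-\varepsilon)W+\varepsilon J$ with $J$ admissible.

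### 3.2 A Lower Bound for the Margin

For $\lambda\ge0$, define the score
$$s_\lambda(\ell_{\mathcal M},\mu)=\min_{y\in\mathcal Y}\Big\{F_\mu(y)-d(\ell_{\mathcal M},y)+\lambda\big(F_\mu(y)-F_\mu(\ell_{\mathcal M})\big)\Big\}.\tag{2}$$
The minimum searches for an oracle $y$ that is unfavourable to the model, and $\lambda$ penalizes its disagreement with the crowd. The score lies in $[-1-\lambda,1]$, is $1$-Lipschitz in $\lambda$, and is concave in $\mu$.

Let $\hat\mu_K$ be the empirical distribution of $\ell_1,\dots,\ell_K$, and let $\hat\mu_\infty=\mu$. Put
$$g_K(\lambda)=\mathbb E\,s_\lambda(\ell_{\mathcal M},\hat\mu_K),\qquad \mathcal C_K(W)=\sup_{\lambda\ge0}g_K(\lambda).$$

**Theorem 1 (Sharp Margin Lower Bound).** *Among admissible worlds with a given law of $(\ell_{\mathcal M},\mu)$, the least margin is attained and equals $\mathcal C_\infty$.*

*Proof.* An oracle is specified by its conditional distribution given $(\ell_{\mathcal M},\mu)$. These conditional distributions form a convex, weak-$*$ compact set. The pair $(u,v)=(D_{h\star}-D_{hm},\Delta)$ is a continuous affine function on that set, so its range $V\subset\mathbb R^2$ is convex and compact. The choice $\ell_\star=\ell_{\mathcal M}$ gives $u=0$. By the minimax theorem (Sion 1958),
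$$\min_{V,\;u\le0}v=\min_V\sup_{\lambda\ge0}(v+\lambda u)=\sup_{\lambda\ge0}\min_V(v+\lambda u).$$
The last minimum can be taken item by item, and equals $g_\infty(\lambda)$. ∎

If a fixed group of annotators is itself the population of interest, as in Xu et al. (2021), then $\mu$ is observed and Theorem 1 gives the exact answer. The difficulty arises when the annotators are a small sample of the humans we care about.

**Theorem 2 (Panel Lower Bound).** *For every $\lambda$, the sequence $g_K(\lambda)$ increases to $g_\infty(\lambda)$. Hence $\mathcal C_K\uparrow\mathcal C_\infty\le\Delta$ in every admissible world.*

*Proof.* The measure $\hat\mu_{K+1}$ is the average of its $K+1$ leave-one-out versions. Concavity gives $g_{K+1}\ge g_K$. The law of large numbers and bounded convergence give the limit. Now apply Theorem 1. ∎

### 3.3 An Upper Bound for What Annotators Reveal

The bound $\mathcal C_K$ treats each panel as if it were the whole crowd. A better method might pool many items to learn about annotators who were never asked. We now limit this possibility.

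Let $W^{(m)}$ be the law of $(\ell_{\mathcal M},\hat\mu_m)$, in which each item's crowd has been replaced by $m$ of its members. Let $P_K(W)$ be the law of one observation $(\ell_{\mathcal M},\ell_1,\dots,\ell_K)$. It is linear in $W$ and does not involve the oracle.

**Lemma 3 (Extrapolation).** *Let $r\ge1$ and $m\ge B\ge16r^3$ be integers, and put $m_j=\lceil B/j^2\rceil$. There are reals $c_1,\dots,c_r$ with $\sum_j|c_j|\le4B/m$ such that every polynomial $f$ of degree at most $r$ satisfies*
$$f(1/m)-f(0)=\sum_{j=1}^r c_j\big(f(1/m_j)-f(0)\big).$$

The proof is in Appendix A.1.

**Theorem 4 (Indistinguishability of Finite Crowds).** *Let $1\le r\le K$ and $m\ge64K^2r$ be integers. For every $W$ there are $\eta\le64K^2r/m$ and laws $J,J'$ of $(\ell_{\mathcal M},\mu)$ such that*
$$P_K\big((1-\eta)W+\eta J\big)\quad\text{and}\quad P_K\big((1-\eta)W^{(m)}+\eta J'\big)$$
*are within $4^{-r}$ in total variation. If $r=K$, they are equal.*

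*Proof.* In $W^{(n)}$, the $K$ labels are drawn with replacement from $n$ independent members of the original crowd. Let $\pi$ be the partition of $\{1,\dots,K\}$ that records which draws pick the same member. Given $\pi$, labels are equal within blocks, and different blocks are independent draws from $\mu$. The resulting law $P^\pi$ of the observation does not depend on $n$.

Put $t=1/n$ and reveal the draws in order. When there are $b$ blocks, the next draw joins each of them with probability $t$ and opens a new block with probability $1-bt$. Let $w_\pi(t)$ be the product of these factors, and set
$$\Phi(t)=\sum_\pi w_\pi(t)P^\pi=\sum_{k=0}^{K-1}\Phi_kt^k.$$
Then $\Phi(1/n)=P_K(W^{(n)})$ for every integer $n\ge1$, and $\Phi(0)=P_K(W)$.

Replace each factor $1-bt$ by $1+bt$. The weights of the choices at draw $i+1$ then sum to $1+2bt$, with $b\le i$. So $\|\Phi_k\|_1$ is at most the coefficient of $t^k$ in $\prod_{i<K}(1+2it)$. In particular,
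$$\|\Phi_k\|_1\le K^{2k}/k!.\tag{3}$$

Apply Lemma 3 with $B=16K^2r$, and put $a=\sum_j|c_j|$. Then $0<a\le64K^2r/m$. Consider
$$R=\Phi(1/m)-\Phi(0)-\sum_jc_j\big(\Phi(1/m_j)-\Phi(0)\big).$$
All terms of degree at most $r$ cancel, so $R=0$ when $r=K$. In general, $1/m$ and every $1/m_j$ are at most $r^2/B=r/(16K^2)$. Using (3) and $k!\ge(k/e)^k$,
$$\|R\|_1\le(1+a)\sum_{k>r}\frac{(r/16)^k}{k!}\le(1+a)\sum_{k>r}(e/16)^k\le(1+a)4^{-r}.$$

Write $c_j^\pm$ for the positive and negative parts of $c_j$, and define the probability laws
$$J=\frac1a\sum_j\big(c_j^+W^{(m_j)}+c_j^-W\big),\qquad J'=\frac1a\sum_j\big(c_j^+W+c_j^-W^{(m_j)}\big).$$
Then $R=P_K(W^{(m)}+aJ')-P_K(W+aJ)$. Divide by $1+a$ and take $\eta=a/(1+a)$. ∎

### 3.4 Finite Sample Analysis

We use Hoeffding's (1963) inequality. The mean of $N$ independent variables in an interval of length $L$ exceeds its expectation by more than $L\sqrt{\log(1/\delta)/(2N)}$ with probability at most $\delta$. The same bound holds for the lower tail.

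For a finite set $\Lambda\subset[0,\infty)$, put $t_N=\sqrt{\log(|\Lambda|/\delta)/(2N)}$. The *panel certificate* is
$$\mathcal A_\Lambda=\max_{\lambda\in\Lambda}\Big\{\frac1N\sum_{n=1}^Ns_\lambda\big(\ell_{\mathcal M}^{(n)},\hat\mu_K^{(n)}\big)-(2+\lambda)t_N\Big\}.$$

**Theorem 5 (Sample Panel Lower Bound).** *$\mathcal A_\Lambda$ is a certificate. With probability at least $1-\delta$, it is at least $\max_{\lambda\in\Lambda}\{g_K(\lambda)-2(2+\lambda)t_N\}$.*

*Proof.* The score has range at most $2+\lambda$. For each claim, apply the corresponding tail of Hoeffding's inequality with a union bound over $\Lambda$. For the first, also use $g_K(\lambda)\le\Delta$. ∎

**Theorem 6 (Universality of the Panel Certificate).** *Take any loss, any admissible world $W$, any $\varepsilon\in(0,1)$ and any $\tau\ge\varepsilon$. Suppose some certificate using $K$ annotators on $N$ items certifies $\tau$ at $W$, $\varepsilon$-robustly. Put*
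$$m=\Big\lceil\frac{128K^2}{\varepsilon}\min\big\{K,\lceil\log_4(N/\delta)\rceil\big\}\Big\rceil.$$
*Then $\mathcal C_m(W)\ge\tau-\varepsilon/2$.*

*Moreover, let $\Lambda$ consist of the multiples of $\varepsilon/4$ in $[0,2/\varepsilon]$. With $m$ annotators on $\lceil512\,\varepsilon^{-4}\log(9/(\varepsilon^2\delta))\rceil$ items from $W$, we have $\mathcal A_\Lambda\ge\tau-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Call the given certificate $\mathcal A$. We build two worlds that it cannot tell apart, and then read off a good value of $\lambda$.

*The two worlds.* Choose $y_0,y_1$ with $d(y_1,y_0)=1$. Let $J_0$ be the admissible world in which the model answers $y_0$, while the oracle and the entire crowd answer $y_1$. Put
$$W_1=(1-\varepsilon/2)W+(\varepsilon/2)J_0.$$
Apply Theorem 4 to $W_1$ with $r=\min\{K,\lceil\log_4(N/\delta)\rceil\}$. It gives $\eta\le\varepsilon/2$ and
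$$W_+=(1-\eta)W_1+\eta J,\qquad W_-=(1-\eta)W_1^{(m)}+\eta J'.$$
On $J$ and $J'$, let the oracle equal the model's answer. On $W_1^{(m)}$, use the least favourable admissible oracle from Theorem 1. Its margin is $\mathcal C_\infty(W_1^{(m)})=\mathcal C_m(W_1)$. Both worlds are now admissible, and
$$\Delta(W_-)\le(1-\eta)\,\mathcal C_m(W_1)+\eta.\tag{4}$$

*Applying the certificate.* The world $W_+$ gives weight at least $1-\varepsilon$ to $W$, so $\mathbb P_{W_+}(\mathcal A\ge\tau)>2\delta$. The laws of all $N$ observations in the two worlds are either equal or within $N4^{-r}\le\delta$ in total variation. Hence $\mathbb P_{W_-}(\mathcal A\ge\tau)>\delta$, and validity forces $\Delta(W_-)\ge\tau$. Since $\tau>\eta$, inequality (4) gives
$$\mathcal C_m(W_1)\ge\tau-\varepsilon/2>0.$$

*Finding $\lambda$.* On $J_0$, taking $y=y_1$ in (2) shows that the score is at most $-\lambda$. With $g_m$ computed in $W$, it follows that
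$$\sup_{\lambda\ge0}\big\{(1-\varepsilon/2)g_m(\lambda)-\varepsilon\lambda/2\big\}\ge\tau-\varepsilon/2.$$
As $g_m$ is continuous and at most $1$, the supremum is attained at some $\lambda\le2/\varepsilon$. At that point $g_m(\lambda)\ge\tau-\varepsilon/2$, which proves the first claim.

Rounding $\lambda$ down to $\Lambda$ costs at most $\varepsilon/4$. Since $|\Lambda|\le9/\varepsilon^2$, the stated number of items gives $t_N\le\varepsilon^2/32$. Thus $2(2+\lambda)t_N\le\varepsilon/4$, and Theorem 5 finishes the proof. ∎

The competing certificate may be designed for the particular loss and world. Even so, $m\le\lceil128K^3/\varepsilon\rceil$ however many items it uses. The rate cannot be improved.

**Theorem 7 (Tightness).** *There are $c>0$ and $N_0(\delta)$ with the following property. For all $K\ge512$ and $N\ge N_0(\delta)$, there are a metric loss and an admissible world $W$ such that:*

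1. *some certificate using $K$ annotators on $N$ items certifies $1/8$ at $W$, $(1/200)$-robustly;*
2. *$\mathcal C_m(W)\le-1/2$ for every $m\le cK^2\min\{K,\log N\}$.*

The proof is in Appendix A.2.

### 3.5 Certifying Superhuman Models with Two Annotators

A loss has *negative type* if $d(y,y')=\|\phi(y)-\phi(y')\|^2$ for some map $\phi$ into a Hilbert space. Up to scaling, examples include the 0–1, Hamming, absolute, squared and Kendall tau losses.

So does $1-k$ for any positive semidefinite kernel $k$ with unit diagonal. This covers IoU and F1 on nonempty sets. IoU is the probability that two sets have the same first element under a random ordering, and
$$\mathrm{F1}(A,B)=2\int_0^\infty|A\cap B|\,e^{-t|A|}e^{-t|B|}\,dt.$$

**Theorem 8 (Two-Thirds Rule).** *For a loss of negative type, every admissible world satisfies*
$$\Delta\ge2D_{hh}-3D_{hm}.\tag{5}$$
*Thus $D_{hm}<\frac23D_{hh}$ implies that the model is superhuman. For no symmetric loss can $\frac23$ be replaced by a larger constant.*

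*For a loss of negative type we also have $g_K(\lambda)\ge g_\infty(\lambda)-(1+\lambda)\sqrt{2D_{hh}/K}$.*

*Proof.* Fix an item. Let $\bar\phi$ and $\sigma^2$ be the mean and total variance of $\phi(\ell_1)$. Then
$$F_\mu(y)=\sigma^2+\|\phi(y)-\bar\phi\|^2,$$
and two annotators have expected disagreement $2\sigma^2$. Therefore
$$d(\ell_{\mathcal M},y)\le2\|\phi(\ell_{\mathcal M})-\bar\phi\|^2+2\|\phi(y)-\bar\phi\|^2=2F_\mu(\ell_{\mathcal M})+2F_\mu(y)-4\sigma^2.$$
Substituting into (2) gives $s_1\ge4\sigma^2-3F_\mu(\ell_{\mathcal M})$. Take expectations and apply Theorem 1 to obtain (5).

For optimality, take $d(y_0,y_1)=1$ and let the model always answer $y_0$. On a fraction $w$ of items, the crowd splits evenly between $y_0$ and $y_1$, and the oracle is $y_1$. On the rest, the oracle is $y_0$, and the crowd answers $y_1$ with probability $t<1/2$ and $y_0$ otherwise. Choose $w$ so that $w=2(1-w)t$. Then
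$$D_{h\star}=D_{hm}=w,\qquad\Delta=0,\qquad D_{hm}/D_{hh}=2/(3-2t).$$
The ratio tends to $2/3$ as $t\to0$.

For the last claim, let $\hat\phi$ be the panel mean of $\phi$. Replacing $\mu$ by $\hat\mu_K$ changes $F_\mu(y)-F_\mu(\ell_{\mathcal M})$ by
$$-2\langle\phi(y)-\phi(\ell_{\mathcal M}),\hat\phi-\bar\phi\rangle,$$
which is at most $2\|\hat\phi-\bar\phi\|$ in absolute value. Write the expression in (2) as $(1+\lambda)$ times this difference, minus $d(\ell_{\mathcal M},y)$, plus $F_\mu(\ell_{\mathcal M})$. The last term is estimated without bias, and $\mathbb E\|\hat\phi-\bar\phi\|^2=D_{hh}/(2K)$. ∎

For these losses, the following procedure certifies a model with confidence $1-\delta$.

- Collect two independent human answers for each of $N$ items.
- Compute the sample disagreements $\hat D_{hh}$ and $\hat D_{hm}$.
- Declare the model superhuman if $2\hat D_{hh}-3\hat D_{hm}>5\sqrt{\log(1/\delta)/(2N)}$.

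## 4 Examples and Discussion

### 4.1 Tasks with Known Oracles

Let $\Omega$ be a finite set and let $\mathcal S$ be a family of subsets covering it. Take $\mathcal Y=\{y_0\}\sqcup\Omega\sqcup\mathcal S$. Define a symmetric loss by $d(y_0,h)=1/2$ for $h\in\Omega$, and $d(h,S)=1/2$ for $h\in S\in\mathcal S$. All other pairs of distinct outputs have loss $1$. This is a metric, because its nonzero values lie in $[1/2,1]$.

In the world $W_\Omega$, both the model and the oracle answer $y_0$, and the crowd is uniform on $\Omega$. The model is perfect and $\Delta=1/2$. Each set $S$ is a rival explanation of the human answers.

Put $\rho(\mu)=\max_{S\in\mathcal S}\mu(S)$. For $\mu$ supported on $\Omega$, evaluating the three kinds of output in (2) gives
$$2s_\lambda(y_0,\mu)=\min\Big\{1,\ (1+\lambda)(1-\rho(\mu))-1,\ (1+\lambda)\big(1-2\max_h\mu(h)\big)\Big\}.\tag{6}$$
For general $\mu$, let $z=\mu(\mathcal Y\setminus\Omega)$. Then $|F_\mu(y_0)-1/2|\le z/2$, and every $y\ne y_0$ has $F_\mu(y)\ge1-z-\rho(\mu)$. Hence
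$$s_1(y_0,\mu)\ge\tfrac12-3z-2\rho(\mu).\tag{7}$$

### 4.2 Results and Discussion

**RQ1: Can more items always replace annotators?** No. For some losses the panel certificate needs no more annotators than any other method.

**Proposition 9 (No Gain from Pooling).** *For all $K\ge2$ and $N$, there is a task of Section 4.1 with $\mathcal C_{K+1}(W_\Omega)\ge0.49$ on which every certificate using $K$ annotators and $N$ items is positive with probability at most $2\delta$.*

The proof is in Appendix A.3.

**RQ2: Is robustness needed in Theorem 6?** Yes. Let $\mathcal S$ consist of all $m$-element subsets of a very large $\Omega$. By (6), $\mathcal C_m(W_\Omega)\le-1/2$. However,
$$\rho(\mu)\le\tfrac18+2\rho(\mu)^2\le\tfrac18+2m\sum_y\mu(y)^2.$$
By (7), two annotators who almost never give the same answer certify the model, given enough items. This works for arbitrarily large $m$, but it fails once a fraction of order $1/m$ of the items has a unanimous crowd. Robustness excludes certificates that are this fragile.

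**RQ3: Does a disagreement threshold work for word error rate?** No. We use the strings of Andoni et al. (2003), with unnormalized edit distance. Let the model answer $(10)^n$, let the oracle be $(10)^{n+1}$, and let the crowd be uniform on $(10)^j1(10)^{n-j}$ for $0\le j\le n$.

Every human answer is one edit from both the model and the oracle, so (1) holds. Distinct human answers are two edits apart. Thus $D_{hm}/D_{hh}\to1/2$, the smallest ratio possible in a metric space, yet the model makes twice as many errors as a human. For such losses a certificate must examine rival outputs, as (2) does.

**RQ4: What does the two-thirds rule require on benchmarks?** For classification, let $A=1-D_{hh}$ be the agreement between annotators. The model must agree with a random annotator more often than $(1+2A)/3$. By Cauchy–Schwarz, no model can exceed $\sqrt A$. The values of $\sqrt A$ reported by Xu et al. (2021) give the following thresholds.

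| Task | Required agreement | Upper limit $\sqrt A$ |
|---|---|---|
| SST-5 | 0.624 | 0.660 |
| SST-2 | 0.921 | 0.939 |
| SNLI | 0.848 | 0.879 |

These figures treat the annotators as random draws and ignore sampling error. The model scores in that paper use aggregated labels, so we draw no conclusion about particular models.

**RQ5: What if the assumption fails?** In any world, choosing $y=\ell_\star$ in (2) gives
$$\Delta\ge g_\infty(\lambda)-\lambda(D_{h\star}-D_{hm}).$$
So a violation of (1) by $\beta$ costs at most $\lambda\beta$, and at most $\beta$ in the two-thirds rule. Theorem 4 does not involve the oracle, so it limits evaluation methods under other assumptions as well.

## 5 Conclusions

Under assumption (1), one explicit certificate captures everything that human labels can robustly establish about a model's margin, provided the panel grows from $K$ to order $K^2\min\{K,\log N\}$. This holds for every bounded loss, and the rate is tight. For losses of negative type, two annotators give an optimal disagreement threshold of $2/3$.

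We have not optimized the constants in Theorems 6 and 7, and we report no experiments. Computing (2) may be hard for some losses, although any lower bound on it remains valid.

## Broader Impact

Our results can guide the choice between labelling more items and recruiting more annotators. They concern the average human, so they do not show that a model beats the best expert. Assumption (1) can fail when a model has learned a bias shared by the crowd. Where the stakes are high, a certificate should be reported together with the sensitivity bound of RQ5.

## A Proof Details

### A.1 Proof of Lemma 3

Put $x_j=B/j^2$. For $i\ne j$,
$$\frac1{|x_i-x_j|}=\frac{i^2j^2}{B|i^2-j^2|}\le\frac{rj^2}{B}\le\frac1{16}.\tag{8}$$
So the integers $m_j$ are distinct. Let $L_1,\dots,L_r$ be the Lagrange basis for the nodes $1/m_j$. Interpolating $(f(t)-f(0))/t$, which has degree at most $r-1$, proves the identity with
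$$c_j=\frac{m_j}{m}L_j(1/m).$$
Since $0\le1/m\le1/m_i$ for every $i$,
$$|L_j(1/m)|\le|L_j(0)|=\prod_{i\ne j}\frac{m_j}{|m_j-m_i|}.$$

Without rounding, this product is
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}=2\prod_{i=1}^j\Big(1-\frac j{r+i}\Big)\le2e^{-j^2/(2r)}.$$
Rounding multiplies each numerator by at most $1+j^2/B$. By (8), it multiplies each denominator by at least $1-rj^2/B\ge e^{-2rj^2/B}$. Therefore
$$|L_j(1/m)|\le2\exp\Big(-\frac{j^2}{2r}+\frac{3r^2j^2}{B}\Big)\le2.$$
Finally $m_j\le\frac{17}{16}B/j^2$, so
$$\sum_j|c_j|\le2\cdot\frac{17}{16}\cdot\frac{\pi^2}6\cdot\frac Bm\le\frac{4B}m.\qquad∎$$

### A.2 Proof of Theorem 7

Put
$$k=\lfloor K/2\rfloor,\qquad r=\min\{k,\lfloor(\ln N)/8\rfloor\},\qquad b=\lfloor k/r\rfloor,\qquad m=\lfloor2^{-13}k^2r\rfloor.$$
Take $N_0$ large enough that $r\ge12$. Then $m\ge cK^2\min\{K,\log N\}$ for an absolute constant $c>0$.

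Use the task of Section 4.1 in which $\mathcal S$ consists of all $m$-element subsets of $\Omega$, and let $W=W_\Omega$. Every panel of at most $m$ answers lies in some $S$. So (6) proves the second claim.

*A polynomial.* For $u=\sin^2\theta$, define the Fejér polynomial
$$G(u)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2=\sum_{i=0}^{r-1}\gamma_iu^i.$$
It satisfies $G(0)=1$ and $0\le G(u)\le\min\{1,1/(r^2u)\}$ on $(0,1]$. Its roots $\sin^2(j\pi/r)$, for $1\le j<r$, are positive. Its coefficients therefore alternate in sign, and
$$\sum_i|\gamma_i|=G(-1)\le(1+\sqrt2)^{2r}\le6^r.$$

*A statistic.* On each item, let $T$ be the set of answers of the first $k$ annotators. From the others, form $r-1$ disjoint groups of size $b$. Let $I_j$ indicate that some answer in group $j$ lies in $T$.

Given the item and $T$, the $I_j$ are independent with mean $u=1-(1-\mu(T))^b$. Hence
$$\hat G=\sum_{i=0}^{r-1}\gamma_iI_1\cdots I_i$$
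has conditional mean $G(u)$, and $|\hat G|\le6^r$. Let $Q(\mu)=\mathbb E[1-\hat G\mid\mu]$, which lies in $[0,1]$.

*The statistic detects every rival.* We claim that $\rho(\mu)\ge1/8$ implies $Q(\mu)\ge1/4$. In this case, the outputs of mass at least $1/(16m)$ have total mass at least $1/16$.

Reveal the first $k$ answers in order. While the set seen so far has mass below $1/32$, the next answer adds at least $1/(16m)$ to its mass with conditional probability at least $1/32$. Thus $\mu(T)$ stochastically dominates
$$\min\{1/32,\ X/(16m)\},\qquad X\sim\mathrm{Bin}(k,1/32).$$
Since $k\ge256$, Chebyshev's inequality gives $\mathbb P(X\ge k/64)\ge1/2$. Using $b\ge\max\{1,k/(2r)\}$ and $r\ge12$, we obtain, with probability at least $1/2$,
$$b\,\mu(T)\ge\min\Big\{\frac1{32},\frac{k^2}{2048\,rm}\Big\}\ge\frac4{r^2}.$$
On this event $u\ge1-e^{-4/r^2}\ge2/r^2$, so $G(u)\le1/2$. This proves the claim. It follows that $\rho(\mu)\le1/8+4Q(\mu)$ for every $\mu$.

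*The certificate.* If $\ell_{\mathcal M}=y_0$, set
$$Z=\tfrac14-3\cdot\mathbf 1[\ell_1\notin\Omega]-8(1-\hat G).$$
Otherwise set $Z=-2$. By (7) and the bound $s_1\ge-2$, every item satisfies
$$-11\le\mathbb E[Z\mid\text{item}]\le s_1(\ell_{\mathcal M},\mu).$$
Also $|Z|\le10\cdot6^r\le10N^{1/4}$. Let $\bar Z$ be the mean of $Z$ over the $N$ items, and put
$$\xi=20N^{-1/4}\sqrt{\log(1/\delta)/2}.$$
Theorem 1 and Hoeffding's inequality show that $\bar Z-\xi$ is a certificate.

In $W_\Omega$ we have $\mu(T)\le k/|\Omega|$, so $\mathbb EZ\to1/4$ as $|\Omega|\to\infty$. For large enough $\Omega$, every world $\frac{199}{200}W_\Omega+\frac1{200}J$ therefore has $\mathbb EZ\ge0.19$. Take $N_0$ large enough that $\xi\le0.03$. Then $\bar Z-\xi\ge1/8$ with probability at least $1-\delta>2\delta$. ∎

### A.3 Proof of Proposition 9

Let $\Omega=\mathbb F_q^2$ for a large prime $q$. Let $\mathcal S$ consist of the graphs of polynomials of degree less than $K$.

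Define a second world as follows. The model answers $y_0$, the oracle is a uniformly random $S\in\mathcal S$, and the crowd is uniform on $S$. Here $D_{h\star}=D_{hm}=1/2$, so the world is admissible, and $\Delta=-1/2$.

The values of a random polynomial at $K$ distinct points are independent and uniform. The observations of one item in this world and in $W_\Omega$ are therefore within $K^2/q$ in total variation. If $q\ge NK^2/\delta$, any certificate is positive in $W_\Omega$ with probability at most $2\delta$.

Now draw $K+1$ answers in $W_\Omega$. With probability tending to one as $q\to\infty$, they are distinct and lie on no common graph. On that event $\rho(\hat\mu_{K+1})\le K/(K+1)$, and every atom has mass at most $1/3$. Taking $\lambda=2K+1$ in (6) gives a score of $1/2$. The score is bounded independently of $q$, so $\mathcal C_{K+1}(W_\Omega)\to1/2$. ∎
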